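# The Price of Following the Best Predictor in Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Which of several predictors is best usually depends on the sample size. The switch-code was designed to exploit this, and its natural benchmark is an oracle that knows the source and uses, at every sample size, the predictor with the smallest risk. We ask how many bits a code must lose to this oracle. For Lipschitz densities bounded away from zero, whose minimax redundancy is of order $n^{1/3}$, we show that the answer is $n^{1/6}/(\log n)^{\Theta(1)}$. The upper bound, $O(n^{1/6}/\log n)$, holds for any fixed number of arbitrary predictors, and is smaller by a logarithmic factor than the bound obtained by sample splitting. It extends to all classes of densities bounded away from zero and infinity, but fails if densities may vanish. The lower bound holds for two predictors and for every code.

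## 1 Introduction

A simple model tends to predict well while data are scarce, and a complex model once they are plentiful. Van Erven, De Rooij and Grünwald [4] observed that a Bayesian mixture reacts late to such a change, and introduced the switch-code to react sooner. For histograms they obtained a redundancy within a factor $O(\log\log n)$ of the minimax rate. Their aim was to do about as well as the best *sequence* of predictors. In this paper we determine how closely any code can meet that aim.

A predictor, or code, $P$ assigns a density $P(\cdot\mid x^t)$ to every finite sequence $x^t$. Logarithms are to base 2. If $X_1,X_2,\ldots$ are independent with density $f$, the risk and the redundancy of $P$ are
$$r_t(f,P):=E\,D\big(f\,\|\,P(\cdot\mid X^t)\big),\qquad R_n(f,P):=\sum_{t=0}^{n-1}r_t(f,P),$$
where $D$ is Kullback–Leibler divergence. The minimax redundancy of a class $\mathcal F$ is $C_n(\mathcal F):=\inf_Q\sup_{f\in\mathcal F}R_n(f,Q)$.

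**The Price of Switching** Given predictors $P_1,\ldots,P_M$, an oracle that knows $f$ and switches for free has redundancy
$$R_n^*(f):=\sum_{t=0}^{n-1}\min_j r_t(f,P_j).$$
We define the *price of switching* on $\mathcal F$ as
$$\Pi_n(\mathcal F,M):=\sup_{P_1,\ldots,P_M}\ \inf_Q\ \sup_{f\in\mathcal F}\ \big[R_n(f,Q)-R_n^*(f)\big],\tag{1}$$
ignoring densities with $R_n^*(f)=\infty$. The predictors need not be nested, stable or Bayesian, and the oracle may switch at every step. The code $Q$ is equally unrestricted. It may, for instance, retrain the predictors on subsamples or cross-validate them.

**A Baseline** Let $\mathcal T$ be the class of differentiable densities on $[0,1]$ with $c_0\le f\le c_1$ and $|f'|\le c_2$, where $0<c_0<1<c_1$ and $c_2>0$. This is the setting of [4, 16], in which $C_n(\mathcal T)=O(n^{1/3})$. A known way to follow the oracle is to freeze the predictors during blocks of outcomes [3], a sequential form of sample splitting. If the oracle's risk decreases like $t^{-2/3}$, blocks of length $d$ around time $n$ lose about $dn^{-2/3}$ bits through freezing. Naming the best predictor in each block costs about $n/d$ bits. The best $d$ gives a total of order $n^{1/6}$.

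**The Result** We prove that, for fixed $M\ge2$ and large $n$,
$$\frac{n^{1/6}}{(\log n)^{24}}\ \le\ \Pi_n(\mathcal T,M)\ \le\ O\!\left(\frac{n^{1/6}}{\log n}\right).\tag{2}$$
Thus the baseline can always be beaten by an unbounded factor, whatever the predictors are, but in general not by any power of $n$. The gain depends on the densities being bounded away from zero: another class with $C_n=O(n^{1/3})$ has price at least of order $n^{1/6}$.

**The Central Idea** In Section 2 we show that the price measures how many bits about the source can be learned *on schedule*, each in its own prescribed range of sample sizes. In Section 3 we show that many such bits would force a triangular pattern of correlations, which Hilbert's inequality rules out. In Section 4 we construct a prior on $\mathcal T$ under which almost $n^{1/6}$ bits are learned on schedule. Earlier work is discussed in Section 5.

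## 2 The Price as an Amount of Information

A *scheme* consists of a random parameter $\theta$ with finitely many values, densities $f_\theta\in\mathcal F$, and *hints* $J_t=J_t(\theta)\in\{1,\ldots,M\}$ for $t\ge0$. Given $\theta$, the outcomes are independent with density $f_\theta$. We call $\mathcal F$ *bounded* if its densities are taken with respect to a probability measure $\mu$ and all take values in a fixed interval $[c_0,c_1]\subset(0,\infty)$.

**Proposition 1** (Duality)**.** *For every class $\mathcal F$,*
$$\Pi_n(\mathcal F,M)\ \ge\ \sup_{\text{schemes}}\ \sum_{t<n}I(J_t;X_{t+1}\mid X^t),\tag{3}$$
*with equality if $\mathcal F$ is bounded.*

*Proof.* In every scheme the chain rule gives
$$I(\theta;X^n)-\sum_{t<n}I(\theta;X_{t+1}\mid X^t,J_t)=\sum_{t<n}I(J_t;X_{t+1}\mid X^t).\tag{4}$$
Given a scheme, let $P_j(\cdot\mid x^t)$ be the Bayesian predictive density conditional on $J_t=j$, chosen arbitrarily where it is undefined. Then $E R_n^*(f_\theta)\le\sum_tI(\theta;X_{t+1}\mid X^t,J_t)$. Every $Q$ satisfies $E R_n(f_\theta,Q)\ge I(\theta;X^n)$, so (3) follows.

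For the converse, fix the predictors. The densities $q$ of $n$ outcomes with $c_0^n\le q\le c_1^n$ form a convex, weakly compact subset of $L^2(\mu^n)$. For a finitely supported prior $\pi$ on the densities with finite $R_n^*$, let
$$h(q,\pi):=E_\pi\big[D(f^n\|q)-R_n^*(f)\big].$$
This is affine in $\pi$. It is convex and norm-continuous in $q$, hence weakly lower semicontinuous. Under these conditions Fan's minimax theorem [5] gives $\min_q\sup_\pi h=\sup_\pi\min_qh$.

The inner minimum on the right is attained by the Bayesian mixture, and equals $I(\theta;X^n)-ER_n^*(f_\theta)$. Let $J_t(\theta)$ be an index minimising $r_t(f_\theta,P_j)$. Since Bayesian prediction minimises expected log loss, $E\,r_t(f_\theta,P_{J_t})\ge I(\theta;X_{t+1}\mid X^t,J_t)$. Now apply (4). □

If one hint $J$ is used for $s\le t<s'$, it contributes $H(J\mid X^s)-H(J\mid X^{s'})$ to (3). This gives a short lower bound when densities may vanish.

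**Proposition 2** (Vanishing Densities)**.** *There is a class $\mathcal F$ of densities on $[0,1]$, all at most 2, with $C_n(\mathcal F)=O(n^{1/3})$ and $\Pi_n(\mathcal F,2)\ge n^{1/6}/2-O(1)$.*

*Proof.* Fix a large integer $B$, and let $i$ range over the integers $i\ge i_0$, where $\sum_{i\ge i_0}B/i^5\le1$. Choose sets $A_{i,a}\subset[0,1]$, $1\le a\le2^{Bi}$, that are mutually independent under Lebesgue measure and have measure $2^{-B/i^5}$. Let $f_\theta$ be uniform on $\bigcap_iA_{i,\theta_i}$. Encoding $\theta_i$ for $i\le n^{1/6}$ and ignoring the other constraints gives
$$C_n\le\sum_{i\le n^{1/6}}Bi+n\sum_{i>n^{1/6}}B/i^5=O(n^{1/3}).$$

Draw the $\theta_i$ independently and uniformly for $i\le n$, and fix the rest. The posterior of $\theta_i$ is uniform on those $a$ for which $A_{i,a}$ contains all $t$ outcomes. Each false value survives independently with probability $2^{-Bt/i^5}$.

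At $t=i^6-i^5$, the number of false survivors of either parity is binomial with mean about $2^{B-1}$. At $t=i^6+i^5$, the probability that any false value survives is at most $2^{-B}$. For large $B$, the conditional entropy of the parity of $\theta_i$ therefore falls by at least $1/2$ between these times. The time intervals are disjoint, so (3) applies. □

## 3 An Upper Bound for Bounded Densities

In this section $\mathcal F$ is bounded, and $c$ denotes constants that depend only on $c_0$ and $c_1$. Densities $p,q$ with values in $[c_0,c_1]$ satisfy
$$\int(p-q)^2\,d\mu\le4c_1\int(\sqrt p-\sqrt q)^2\,d\mu\le4c_1D(p\|q).\tag{5}$$
Fix a scheme, and write
$$f=f_\theta,\qquad m_s=E[f\mid X^s],\qquad\rho_s=E\,D(f\|m_s),\qquad g_t=I(J_t;X_{t+1}\mid X^t).$$
Then $g_t\le\rho_t$ and $\rho_{s-1}-\rho_s=E\,D(m_s\|m_{s-1})\ge0$. Fix $N\ge1$ and put $k=k_N:=2+C_N(\mathcal F)$. Since $\sum_{s<N}\rho_s=I(\theta;X^N)\le k$, we have $\rho_{N-1}\le k/N$.

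Add one more outcome $X_0$. For $0\le i<N\le s$, let $m_s^{(i)}$ be the posterior mean of $f$ given $X_0,\ldots,X_s$ with $X_i$ left out. Define
$$U_{s,i}:=\frac{m_s^{(i)}(X_i)}{f(X_i)}-1,\qquad Z_s:=\frac1N\sum_{i=0}^{N-1}U_{s,i}.$$
The variable $Z_s$ describes how the law of the data changes when a random outcome is replaced by a forgery drawn from the predictive density. The first lemma says that this change is small.

**Lemma 3** (Forgeries Are Hard to Detect)**.** $\sum_{s=N}^{4N-1}EZ_s^2\le ck/N$.

*Proof.* By (5), $EU_{s,i}^2\le c\rho_s$. Moreover, $U_{s,i}$ has mean zero given $\theta$ and all outcomes other than $X_i$.

For $i\ne j$, define $U'_{s,i}$ like $U_{s,i}$ but with $X_j$ left out as well, and define $U'_{s,j}$ symmetrically. Integrating over $X_j$ or $X_i$ shows that $U'_{s,i}U_{s,j}$, $U_{s,i}U'_{s,j}$ and $U'_{s,i}U'_{s,j}$ all have mean zero. By Cauchy–Schwarz, exchangeability and (5),
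$$EU_{s,i}U_{s,j}=E(U_{s,i}-U'_{s,i})(U_{s,j}-U'_{s,j})\le E\int\frac{(m_s-m_{s-1})^2}{f}\,d\mu\le c(\rho_{s-1}-\rho_s).$$
Hence $EZ_s^2\le c\rho_s/N+c(\rho_{s-1}-\rho_s)$. The sum over $s$ is at most $4c\rho_{N-1}$. □

For $t\ge N$, let $\ell_t:=-\log\Pr(J_t\mid X_0,\ldots,X_t)$ be the log loss of the posterior on the true hint. A forgery made at time $s\le t$ says nothing new about $J_t$, while a much later forgery is nearly as informative as a real outcome. The second lemma makes this precise.

**Lemma 4** (Triangular Correlations)**.** *For $s,t\ge N$,*
$$E\,\ell_tZ_s\ge g_t\quad\text{if }s\le t,\qquad |E\,\ell_tZ_s|\le c\sqrt{g_t\,I(J_t;X_{s+1}\mid X^s)}\quad\text{if }s>t.$$

*Proof.* Write $m_s^J=E[f\mid X^s,J_t]$. By Bayes' rule,
$$\ell_t=-\log\Pr(J_t\mid X^t)-\log\frac{m_t^J(X_0)}{m_t(X_0)}.$$
By symmetry $E\,\ell_tZ_s=E\,\ell_tU_{s,0}$. Integrating over $X_0$ gives
$$E\,\ell_tZ_s=E\int(f-m_s)\log\frac{m_t^J}{m_t}\,d\mu.\tag{6}$$
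The term involving $f$ equals $g_t$. If $s\le t$, then $m_s$ is a function of $X^t$, and Jensen's inequality gives $E[\log(m_t^J(x)/m_t(x))\mid X^t]\le0$ for every $x$. This proves the first claim.

If $s>t$, conditioning on $(X^s,J_t)$ replaces $f$ by $m_s^J$ in (6). The second claim follows from $|\log(m_t^J/m_t)|\le c|m_t^J-m_t|$, Cauchy–Schwarz and (5). □

**Theorem 5** (Upper Bound)**.** *For every bounded class and all $M,n\ge2$,*
$$\Pi_n(\mathcal F,M)\le c\log M\sum_{N\in\{1,2,4,\ldots\},\,N\le n}\frac{\sqrt{k_N}}{\log k_N}.$$
*In particular, if $C_n(\mathcal F)=O(n^\gamma)$ with $\gamma>0$, then $\Pi_n(\mathcal F,M)=O(n^{\gamma/2}\log M/\log n)$.*

*Proof.* We have $g_0+g_1\le2\log M$. By Proposition 1 it therefore suffices to show that $\Gamma:=\sum_{t=2N}^{4N-1}g_t$ is at most $c\sqrt k\log M/\log k$. Since $\Gamma\le2N\rho_{N-1}\le2k$, we may assume that $k$ exceeds a large constant.

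Let $d=\lceil Nk^{-1/4}\rceil$. As $k\le2+N\log c_1$, we have $N/(d+1)\ge k^{1/4}/3$. Consider
$$\Sigma:=\sum_{t=2N}^{4N-1}\ \sum_{\substack{N\le s<4N\\|t-s|>d}}\frac{E\,\ell_tZ_s}{t-s}.$$
The partial sums of $\sum_u\sin(u\omega)/u$ are uniformly bounded. By Parseval's identity, the matrix with entries $\mathbf 1\{|t-s|>d\}/(t-s)$ thus has operator norm at most an absolute constant. This is the truncated form of Hilbert's inequality. Also $\Pr(\ell_t>\log M+y)\le2^{-y}$, so $E\ell_t^2\le c\log^2M$. Together with Lemma 3, this gives
$$\Sigma\le c\Big(\sum_tE\ell_t^2\Big)^{1/2}\Big(\sum_sEZ_s^2\Big)^{1/2}\le c\sqrt k\,\log M.$$

For a lower bound, fix $t$. By Lemma 4, the terms with $s<t$ sum to at least $g_t\ln(N/(d+1))$. We have $\sum_sI(J_t;X_{s+1}\mid X^s)\le\log M$ and $\sum_{u>d}u^{-2}\le1/d$, so the terms with $s>t$ sum to at least $-c\sqrt{g_t\log M/d}$. Summing over $t$ and using Cauchy–Schwarz,
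$$\Gamma\ln(k^{1/4}/3)\le c\sqrt k\,\log M+c\sqrt{\Gamma k^{1/4}\log M}.$$
Hence $\Gamma\le c\log M\,(\sqrt k/\log k+k^{1/4}/\log^2k)$, as required. □

## 4 Lipschitz Density Estimation

We now construct a scheme on $\mathcal T$. The density encodes a long binary word, of which the data reveal a growing prefix. We need the length of that prefix to be almost deterministic at each sample size.

The difficulty is that, with an ordinary tree code, the log-likelihood of a prefix fluctuates like a random walk as a function of its length. We therefore nest tree codes, and let each bit of an inner word look slightly ahead in the outer word. The look-ahead rounds off the log-likelihood. Averaging over many inner words then makes it smooth on a finer scale at each level.

**The Construction** Let $n$ be large and $\lambda=\lceil\log n\rceil$. Put
$$\varepsilon=\lambda^{-2},\quad b=\lambda^{20},\quad\eta=\lambda^{23},\quad S_l=\lambda^{30}b^l,\quad\tau_l=\eta/S_l,\quad\Delta_l=\sqrt{\tau_l/\varepsilon},$$
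and $\mathcal I_l=[0.1+5l\varepsilon,\ 0.9-5l\varepsilon]$. Let $L$ be the largest integer with $K:=S_L\le c_3n^{1/3}$, where $c_3$ is a small constant chosen below. Note that $L=o(\lambda)$ and $\Delta_l=o(\varepsilon)$.

Take a complete $b$-ary tree with its leaves at level 0 and its root at level $L$. A node $v$ at level $l$ carries a binary word $W^v$. Its bits are indexed by *positions*: the multiples of $1/S_l$ in $\mathcal I_l$, excluding the left endpoint. The root is an exception and uses only the multiples of $2/K$. We write $W^v_{\le x}$ for the prefix up to position $x$.

The root word is uniformly distributed. Let $v$ be a node at level $l<L$ with parent $u$. Draw an offset $o_v$ from the symmetric triangular density on $[-2\Delta_l,2\Delta_l]$, and define the look-ahead
$$a_v(p):=p+\varepsilon\{\alpha_lS_lp\}-o_v.$$
Here $\{\cdot\}$ is the fractional part, and $\alpha_l$ is the number supplied by Lemma 6. The bits of $W^v$ are generated in order by
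$$W_p^v:=\begin{cases}T_{v,p}\big(W^v_{<p},\,W^u_{\le a_v(p)}\big)&\text{if }a_v(p)\le\max\mathcal I_{l+1},\\ \text{a fair coin flip}&\text{otherwise,}\end{cases}\tag{7}$$
where each $T_{v,p}$ is a table of independent fair bits.

Divide $[0,1]$ into $K$ equal bins, and give each position of each leaf its own bin. The bin of position $p$ is *active* with probability $1-p$. Fix a smooth function $g\not\equiv0$, supported in $(0,1)$, with $\int g=0$ and $|g'|\le c_2$. On bin $j\in\{0,\ldots,K-1\}$ set
$$f(x)=1+\sigma_jK^{-1}g(Kx-j),\tag{8}$$
where $\sigma_j=\pm1$ encodes the leaf bit if the bin is active, and $\sigma_j=0$ otherwise. Then $f\in\mathcal T$.

All these random choices are independent. The tables, offsets and activity indicators form the *design*, which the observer knows. The root word and the coin flips form $\theta$. Every word is uniformly distributed. The subtrees at the children of a node, including the children's words, are independent and identically distributed, and are independent of the children's offsets.

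**Prefix Likelihoods** For now the sample size is Poisson with integer mean $t$, so that the bins are independent given $f$. Let $\iota=\iota(t)$ be the mutual information between the sign of an active bin and the outcomes in that bin. Then $\iota(0)=0$ and $0\le\iota(t+1)-\iota(t)\le1/K$. The Hellinger affinity between the two signs is $\exp(-\Theta(t/K^3))$, so $\iota(n)\ge0.9$ if $c_3$ is small. We consider only $t\le n$ with $0.7\le\iota(t)\le0.9$. All estimates are uniform in such $t$.

Let $Y_v$ consist of the outcomes and activity indicators of the bins below $v$, together with the tables and offsets of the strict descendants of $v$. Densities of $Y_v$ are taken relative to its law when the outcomes are uniform. Define
$$\Lambda_v(x):=\log P(Y_v\mid W^v_{\le x}),\qquad\kappa(y):=\int_{-\infty}^y\min\{1,(1+w/\varepsilon)_+\}\,dw.$$
For a node $u$ at level $l+1$ with children $v$, define
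$$\Psi_v(x):=\sup_{z\in\mathcal I_l}\big[\Lambda_v(z)-S_l\,\kappa(z-x)\big],\qquad G_u(x):=\sum_v\Psi_v(x+o_v).\tag{9}$$
For a leaf put $G_v:=\Lambda_v$.

We call an event *overwhelming* if it fails with probability at most $n^{O(1)}2^{-\Omega(\lambda^2)}$. There are fewer than $n$ nodes, so we may intersect such events over all nodes.

**Lemma 6** (Counting Look-Aheads)**.** *The number $\alpha_l$ can be chosen so that, for every offset, all $z\in\mathcal I_l$ and all $x\in\mathcal I_{l+1}$,*
$$N_v(z,x):=\#\{p\le z:a_v(p)>x\}=S_l\,\kappa(z-x-o_v)+O(\lambda^2).$$

*Proof.* Drop the subscript $l$, and put $p=j/S$ and $y=(x+o_v-p)/\varepsilon$. The condition $a_v(p)>x$ always holds if $y<0$ and never holds if $y\ge1$. For $0\le y<1$ its indicator is
$$(1-y)+\big(\{\alpha j\}-\tfrac12\big)+\big(\{y-\alpha j\}-\tfrac12\big).$$
The terms $1-y$, together with the positions where $y<0$, sum to $S\kappa(z-x-o_v)+O(1)$.

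By the Koksma and Erdős–Turán inequalities [9], a sum of $\{\beta j+\beta'\}-\frac12$ over at most $S$ consecutive integers is
$$O\Big(1+\sum_{h\le S}h^{-1}\min\{S,\|h\beta\|^{-1}\}\Big),$$
where $\|\cdot\|$ is the distance to the nearest integer. We need this for $\beta=\alpha$ and $\beta=-\alpha-1/(\varepsilon S)$. For uniform $\alpha\in[0,1]$, both bounds have mean $O(\log^2S)$. Some $\alpha$ therefore makes both $O(\lambda^2)$. □

For a position $q$ of $u$, let $B_q$ be the average of $P(Y_u\mid w)$ over the words $w$ that first differ from $W^u$ at $q$.

**Lemma 7** (Likelihood Recursion)**.** *Let $u$ be at level $l+1$ and put $x_+=\max\mathcal I_{l+1}$. With overwhelming probability, for all positions $q$ and all $x\in\mathcal I_{l+1}$,*
$$\log B_q\le G_u(q)+O(b\lambda^2),\qquad\log P(Y_u\mid W^u)\le G_u(x_+)+O(b\lambda^2),\tag{10}$$
$$\Lambda_u(x)\ge G_u(x)-O(b\lambda^2).\tag{11}$$
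*If $u$ is not the root, then also $|\Lambda_u-G_u|=O(b\lambda^2)$ on $\mathcal I_{l+1}$.*

*Proof.* Condition on $W^u$ and on the children's offsets, words $W^v$ and observations $Y_v$. The entries of the tables $T_{v,p}$ that were not used in (7) are still independent fair bits.

Take $w$ first differing from $W^u$ at $q$, and generate a child word from $w$ using new coin flips. As long as this word agrees with $W^v$, its bit at $p$ equals $W_p^v$ if $a_v(p)<q$, and is a fresh fair bit otherwise. After the first disagreement all its bits are fresh.

The first disagreement therefore comes directly after the prefix $W^v_{\le z}$ with probability at most $\frac12 2^{-N_v(z,q)}$. In that case the mean likelihood of $Y_v$ is at most $2\cdot2^{\Lambda_v(z)}$. Including the possibility of no disagreement, and using independence between children, the conditional mean of $B_q$ is at most
$$\prod_v\,(S_l+1)\sup_z2^{\Lambda_v(z)-N_v(z,q)}.$$
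Markov's inequality at level $2^{\lambda^2}$ and Lemma 6 give the first part of (10). For the second part take $w=W^u$. Until the first disagreement, the fresh bits are now those with $a_v(p)>x_+$, and the same calculation applies.

For (11), condition instead on $W^u_{\le x}$ and on the children's tables and offsets. The true conditional density of $(Y_v)_v$ is $2^{\Lambda_u(x)}$. Define a second conditional density by the following experiment, performed independently for each child:

1. Choose a cut $z$ uniformly among the at most $S_l+1$ prefix lengths.
2. Generate the bits in order, using the tables when $p\le z$ and $a_v(p)\le x$, and coin flips otherwise.
3. Draw $Y_v$ given the resulting word.

At the actual data this density is at least $\prod_v(S_l+1)^{-1}\sup_z2^{\Lambda_v(z)-N_v(z,x)}$. Its ratio to the true density has mean at most one. Markov's inequality and Lemma 6 give (11) at every position and at the left endpoint. The other $x$ follow because $G_u$ is $S_{l+1}$-Lipschitz.

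Finally, if $\nu(x,q)$ counts the positions of $u$ in $(x,q]$, then
$$2^{\Lambda_u(x)}=\sum_{q>x}2^{-\nu(x,q)}B_q+2^{-\nu(x,x_+)}P(Y_u\mid W^u).$$
Away from the root, $\nu(x,q)\ge S_{l+1}(q-x)-1\ge G_u(q)-G_u(x)-1$. So (10) gives the matching upper bound on $\Lambda_u$. □

The next lemma is the main step. It shows that the log-likelihood stays within $\eta$ bits of a smooth function at every level, although the words become $b$ times longer each time.

**Lemma 8** (Smooth Profiles)**.** *Each node $v$ at level $l$ has a random function $\varphi_v$ on $\mathcal I_l$, determined by its subtree and with Lipschitz derivative, such that:*

*(a) $|G_v/S_l-\varphi_v|\le\tau_l/2$ on $\mathcal I_l$, with overwhelming probability;*

*(b) always $|\varphi_v'(x)-\iota(1-x)|\le10l\varepsilon$, and $|\varphi_v''+\iota|\le10l\varepsilon$ almost everywhere;*

*(c) for each $x$, the standard deviation of $\varphi_v'(x)$ is at most $6l\Delta_l$.*

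*Proof.* For a leaf, $\Lambda_v(x)=\log P(Y_v)+\sum_{p\le x}i_p$, where the $i_p$ are the information densities of the bins. They are independent with means $\iota(1-p)$, and satisfy $i_p\le1$ and $E2^{-i_p}\le1$. By Bernstein's inequality, all partial sums are within $\lambda\sqrt{S_0}=o(\eta)$ of their means with overwhelming probability. So we may take
$$\varphi_v(x)=S_0^{-1}\log P(Y_v)+\int_{0.1}^x\iota(1-y)\,dy.$$

Now let $u$ have children $v$ at level $l$, and write $S,\tau,\Delta$ for $S_l,\tau_l,\Delta_l$. As $L\varepsilon\to0$, (b) implies $0<\varphi_v'<1$ and $-1\le\varphi_v''\le-1/2$. Since $b\lambda^2=o(\eta)$, (a) and Lemma 7 show that the event
$$|\Lambda_v/S-\varphi_v|\le\tau\ \text{ on }\mathcal I_l\tag{12}$$
is overwhelming. We split $\Psi_v/S$ into a smooth part and a remainder.

*The smooth part.* For $x$ within $2\varepsilon$ of $\mathcal I_{l+1}$, let $\psi_v(x)=\max_{z\in\mathcal I_l}[\varphi_v(z)-\kappa(z-x)]$. The maximiser solves $z=x-\varepsilon+\varepsilon\varphi_v'(z)$, and
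$$\psi_v'(x)=\varphi_v'(z),\qquad\psi_v''(x)=\frac{\varphi_v''(z)}{1-\varepsilon\varphi_v''(z)}.$$
Hence $\psi_v$ is concave and satisfies (b) with $(10l+1)\varepsilon$ in place of $10l\varepsilon$.

It also satisfies (c). Indeed, by the intermediate value theorem there is a $y_0\in[0,1]$ with $y_0=E\varphi_v'(z_0)$, where $z_0=x-\varepsilon+\varepsilon y_0$. Since $\varphi_v'$ is decreasing, $\psi_v'(x)$ lies between $y_0$ and $\varphi_v'(z_0)$.

*The remainder.* Let $\zeta_v=\Psi_v/S-\psi_v$ if (12) holds, and $\zeta_v=0$ otherwise. Then $|\zeta_v|\le\tau=\varepsilon\Delta^2$. The function $\zeta_v(x)+x^2/(2\varepsilon)$ is convex, because $\kappa''\le1/\varepsilon$ and $\psi_v$ is concave. Comparing $x$ with $x\pm h$, where $h=\varepsilon\Delta$, shows that any one-sided derivative $s$ of $\zeta_v$ satisfies $h|s|\le2\tau+h^2/(2\varepsilon)$. So $\zeta_v$ is $3\Delta$-Lipschitz within $\varepsilon$ of $\mathcal I_{l+1}$.

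*Averaging the remainders.* Put $\delta=\varepsilon\Delta/(2\sqrt b)$. For $x\in\mathcal I_{l+1}$ let
$$V_v(x)=\delta^{-2}\big[\zeta_v(x+o_v+\delta)-2\zeta_v(x+o_v)+\zeta_v(x+o_v-\delta)\big].$$
Convexity and the Lipschitz bound give $-1/\varepsilon\le V_v\le12\sqrt b/\varepsilon$.

Convolving $\zeta_v$ with the density of $o_v$ gives a function whose second derivative is at most $4\tau/(2\Delta)^2=\varepsilon$ in absolute value. As $o_v$ is independent of $\zeta_v$, we get $|EV_v|\le\varepsilon$. It follows that $E|V_v|\le3/\varepsilon$ and $EV_v^2\le36\sqrt b/\varepsilon^2$.

By Bernstein's inequality, the average $\bar V(x)$ over the $b$ children exceeds $2\varepsilon$ in absolute value with probability at most $2\exp(-\Omega(\sqrt b\,\varepsilon^4))=2^{-\Omega(\lambda^2)}$. The Lipschitz constant of $\bar V$ is polynomial in $n$. A union bound over a grid therefore shows that
$$\mathcal E:=\{|\bar V|\le3\varepsilon\text{ on }\mathcal I_{l+1}\}$$
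is overwhelming.

*The new profile.* Let $\bar\zeta(x)=b^{-1}\sum_v\zeta_v(x+o_v)$. Let $\tilde\zeta$ be its convolution with the symmetric triangular density on $[-\delta,\delta]$, so that $\tilde\zeta''=\bar V$ and $|\tilde\zeta'|\le3\Delta$. Define
$$\varphi_u(x):=\frac1b\sum_v\psi_v(x+o_v)+\mathbf 1_{\mathcal E}\,\tilde\zeta(x).$$

The two errors in (b) grow by at most $\varepsilon+5\Delta$ and $4\varepsilon$, respectively, so (b) holds at level $l+1$.

For (a), symmetric second differences of a convex function are nonnegative and increase with the step size. On $\mathcal E$ this gives, for $|y|\le\delta$,
$$-\delta^2/\varepsilon\le\bar\zeta(x+y)-2\bar\zeta(x)+\bar\zeta(x-y)\le\delta^2(3\varepsilon+1/\varepsilon).$$
Hence $|\tilde\zeta-\bar\zeta|\le\delta^2/\varepsilon=\tau_{l+1}/4$. By (9), property (a) holds whenever $\mathcal E$ occurs and every child satisfies (12).

For (c), first omit the indicator $\mathbf 1_{\mathcal E}$. Then $\varphi_u'(x)$ is an average of $b$ independent terms, each within $5\Delta$ of $\psi_v'(x)$. Its standard deviation is at most $(6l+5)\Delta/\sqrt b$. Restoring the indicator adds at most $3\Delta\sqrt{\Pr(\mathcal E^c)}\le\Delta/\sqrt b$. Since $\Delta/\sqrt b=\Delta_{l+1}$, this proves (c). □

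Let $W$ be the root word, and let $W'$ be a draw from its posterior given the design and the data. Let $F$ be the first position at which they differ, with $F=\infty$ if $W'=W$. Put $\xi:=\lambda\Delta_L$.

**Lemma 9** (Learning on Schedule)**.** *There are deterministic numbers $x_t=1-1/(2\iota(t))+o(1)$ such that $\Pr(|F-x_t|\le\xi)=1-o(1)$. Moreover, $|x_{t+1}-x_t|\le2\xi$.*

*Proof.* Let $\varphi$ be the profile of the root. Define $x^*$ by $\varphi'(x^*)=1/2$, and $x_t$ by $E\varphi'(x_t)=1/2$. By Lemma 8(b), both exist and equal $1-1/(2\iota)+o(1)$. Since $\varphi''\le-1/2$, we have $|x^*-x_t|\le2|\varphi'(x_t)-1/2|$. Lemma 8(c) and Chebyshev's inequality give
$$\Pr(|x^*-x_t|>\xi/2)\le(24L/\lambda)^2=o(1).$$

The root has $K(x-\min\mathcal I_L)/2+O(1)$ positions up to $x$. Put
$$\Phi(x)=K\varphi(x)-K(x-\min\mathcal I_L)/2,$$
and call prior probability times likelihood the *weight* of a word. By Lemmas 7 and 8(a), the following hold with overwhelming probability:

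- The words agreeing with $W$ up to $x^*$ have total weight at least $2^{\Phi(x^*)-\eta}$.
- The words first differing from $W$ at $q$ have total weight at most $2^{\Phi(q)+\eta}$.
- The word $W$ has weight at most $2^{\Phi(\max\mathcal I_L)+\eta}$.

If $|q-x^*|\ge\xi/2$, then $\Phi(x^*)-\Phi(q)\ge K\xi^2/16=\lambda^4\eta/16$. There are fewer than $n$ positions, so $|F-x^*|<\xi/2$ with probability $1-o(1)$. This proves the first claim.

Since $t\ge0.7K\to\infty$, the Poisson laws with means $t$ and $t+1$ are $o(1)$ apart in total variation. The posterior given the data does not depend on $t$, so the two laws of $F$ are also $o(1)$ apart. The intervals $[x_t-\xi,x_t+\xi]$ and $[x_{t+1}-\xi,x_{t+1}+\xi]$ must therefore intersect. □

**Theorem 10** (Price of Switching for Lipschitz Densities)**.** *There is a constant $c$, depending only on $c_0,c_1,c_2$, such that for all sufficiently large $n$ and all $M\ge2$,*
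$$\frac{n^{1/6}}{(\log n)^{24}}\ \le\ \Pi_n(\mathcal T,M)\ \le\ c\,\frac{n^{1/6}\log M}{\log n}.$$

*Proof.* The class $\mathcal T$ has a sup-norm $h$-net of size $2^{O(1/h)}$. A uniform mixture over it gives $C_n(\mathcal T)=O(1/h+nh^2)$, which is $O(n^{1/3})$ for $h=n^{-1/3}$. Theorem 5 now gives the upper bound.

For the lower bound, let $t$ run through its range. By Lemma 9, $x_t$ passes from $2/7+o(1)$ to $4/9+o(1)$ in steps of at most $2\xi$. For each $i\ge0$ with $y_i:=0.3+6i\xi\le0.4$, let $t_i$ be the first $t$ with $x_t\ge y_i$. Then $x_{t_i}\in[y_i,y_i+2\xi]$, and the $t_i$ are strictly increasing. With probability $1-o(1)$ we have $F\le y_i+3\xi$ at time $t_i$, and $F\ge y_i+5\xi$ at time $t_{i+1}$.

Let the bit $J^{(i)}$ be obtained by applying a uniformly random Boolean function to $W_{\le y_i+4\xi}$, and add these functions to the design. The words $W$ and $W'$ give the same bit with probability $1/2+o(1)$ at time $t_i$, and with probability $1-o(1)$ at time $t_{i+1}$. This probability equals $E[w^2+(1-w)^2]$, where $w$ is the posterior probability that $J^{(i)}=1$. So the conditional entropy of $J^{(i)}$ is $1-o(1)$ at time $t_i$ and $o(1)$ at time $t_{i+1}$.

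The same is true for the fixed sample sizes $t_i$ and $t_{i+1}$. Indeed, $H(J^{(i)}\mid X^s,\text{design})$ is nonincreasing in $s$ and lies in $[0,1]$, and a Poisson variable with large mean falls on each side of its mean with probability at least $1/3$.

Use $J^{(i)}$ as the hint for $t_i\le t<t_{i+1}$, and a constant hint at other times. Averaged over the design, the sum in (3) is at least $1/(100\xi)$. Some fixed design does at least as well, and it defines a scheme on $\mathcal T$ with two-valued hints. Finally, $K\ge c_3n^{1/3}/b$ gives
$$1/\xi=\sqrt K\,\lambda^{-13.5}\ge\sqrt{c_3}\,n^{1/6}\lambda^{-23.5}.$$
Proposition 1 completes the proof. □

The code in the upper bound need not know the horizon or the constants. Take the codes for horizon $n$ and constants $c_0=1/m$, $c_1=c_2=m$, and mix them with weights proportional to $(nm)^{-2}$. For any finite list of predictors this gives a single $Q$ with
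$$R_n(f,Q)\le R_n^*(f)+O_f(n^{1/6}/\log n)$$
for every positive density $f$ on $[0,1]$ with bounded derivative. If the list consists of all histogram predictors with at most $n$ bins, the remainder is $O_f(n^{1/6})$.

The proof also covers bounded Hölder classes of any order $\beta>0$. Replace the amplitude $K^{-1}$ in (8) by $K^{-\beta}$, rescale $g$, and take $K\le c_3n^{1/(2\beta+1)}$. These classes have $C_n=O(n^{1/(2\beta+1)})$, so for fixed $M$ their price is $n^{1/(4\beta+2)}/(\log n)^{\Theta(1)}$.

## 5 Discussion

**Related Work** The closest work is the switch-code [4] and its later development [3], where freezing is used to attain minimax cumulative risk up to a constant factor. Those results concern the leading term of the redundancy. Bounds for tracking the best expert [7, 8] hold for individual sequences, but charge for every switch, and so cannot control an oracle that switches arbitrarily often. To our knowledge, neither the logarithmic gain in Theorem 5 nor a polynomial lower bound for (1) on a smoothness class was known.

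Aggregation of density estimators is well understood when the estimators are fixed or are trained on separate data [15, 17]. For special estimators, such as least-squares projections in Gaussian regression, small remainders are possible without splitting [11]. Theorem 10 limits how far this can extend to arbitrary predictors. Luo and Barber [12] prove limits on *testing* which of two black-box algorithms is better. Our lower bound concerns prediction, and holds even when the code knows the predictors completely.

Several ingredients come from elsewhere. Proposition 1 is a variant of the redundancy–capacity theorem [6]. Hiding forged outcomes among real ones is the idea behind sample amplification [1], and Lemma 3 is a leave-one-out analogue of the second-order Stein formula [2]. The logarithm in Theorem 5 is the classical one for triangular truncation [10]. Proposition 2 uses an all-or-nothing transition of the kind studied in [14], and transitions in estimation for tree-structured codes appear in [13]. The new steps are the triangular correlations of Lemma 4 and the repeated smoothing of Lemma 8.

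**Future Work** The power of the logarithm in (2) remains undetermined. We have not optimised the exponent 24, and we do not know whether the upper bound is exact. The code in Theorem 5 comes from a minimax argument, so an efficient construction is still needed. Finally, the two predictors in the lower bound were built to be hard to follow, and particular lists, such as histograms, may have a much smaller price.
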